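# A Short Convergence Proof for the Integer L-Shaped Method

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the theorem of Laporte and Louveaux that the Integer L-shaped method is finite and exact. The first stage may be binary or mixed binary. We assume that the expected recourse is finite and computable, that every feasible linear program encountered has an optimal solution, and that finite valid sets of cuts are available, with optimality cuts that underestimate the recourse. Cutting and branching are treated as one operation, so that a single count gives termination. Optimality is then read from the last iteration at which a given point is feasible. For a purely binary first stage, the classical optimality cuts satisfy the hypotheses.

Key words: Stochastic integer programming, L-shaped method, finite convergence.

## Résumé

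Cette note donne une preuve courte et autonome du théorème de convergence de Laporte et Louveaux. On suppose que le recours espéré est fini et calculable, que chaque programme linéaire réalisable rencontré admet un optimum, et que l'on dispose d'ensembles finis et valides de coupes, les coupes d'optimalité minorant le recours.

Mots-clés : Programmation stochastique en nombres entiers, convergence finie.

## 1. Introduction

The Integer L-shaped method of Laporte and Louveaux (1993) is a standard exact algorithm for two-stage stochastic integer programs. It replaces the expected recourse by one variable and corrects that variable by cuts during a branching search. The main theorem of their paper has two parts. Their Proposition 1 asserts that finite valid sets of cuts make the method finite and exact. Their Proposition 2 supplies the optimality cuts when the first stage is binary. They prove the second part, and present the first as a consequence of the fathoming rules without writing out the argument.

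Finiteness is often explained by counting first stage solutions, as in the textbook of Birge and Louveaux (1997). The termination theorem for logic-based Benders decomposition likewise assumes finite domains (Hooker, 2019, Theorem 1). Such a count does not cover continuous first stage variables, and an argument for the correctness of the search must still be added to it. The properties needed of optimality cuts are well understood: see Zou, Ahmed and Sun (2019), or Riley, Daoutidis and Zhang (2025). The work closest to our argument is that of Basu, Conforti, Di Summa and Jiang (2020, Definition 1.7), who represent branch-and-cut by a tree in which a cut is a vertex with one child. We borrow this representation. Following one feasible point through a search tree is also a familiar device in branch-and-bound.

Our aim is to combine these ideas into a complete proof in two paragraphs. It makes three economies.

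- One count replaces separate finiteness arguments for feasibility cuts, optimality cuts and branching.
- One iteration is examined to prove optimality. No invariant on the list of open nodes is maintained, and no theorem on branch-and-bound is invoked.
- First stage solutions are not counted in the convergence proof, so the binary and mixed cases need no separate treatment.

The gain is modest, and it is one of organization rather than a new principle. The verification of the binary cuts is the original one in distance notation, and we have not simplified it further. Since the convergence argument is usually left implicit, we also cannot claim that ours is simpler than every version known to specialists.

Section 2 fixes the notation. Section 3 states the method and proves both parts of the theorem. Sections 4 and 5 extend the proof to some variants of the method and to stronger cuts. Section 6 gives an example.

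## 2. Two-Stage Programs with Recourse

Consider the program

$$\min\ \{cx+Q(x)\mid x\in F\}, \tag{1}$$

where

$$Q(x)=E_\xi\min_y\{q(\omega)y\mid Wy=h(\omega)-T(\omega)x,\ y\in Y\} \tag{2}$$

is the expected recourse for the random data $\xi=(q,h,T)$, and

$$F=\{x\in\overline X\mid Ax=b,\ x\ge 0,\ x_i\in\{0,1\}\ \text{for } i\in I\}. \tag{3}$$

Here $I\subseteq\{1,\dots,n\}$ indexes the binary variables, and $\overline X\subseteq\mathbb R^n$ is a polyhedron on which $0\le x_i\le1$ for $i\in I$.

**Assumption 1.** For each $x\in F$, the value $Q(x)$ is finite and can be computed.

Relatively complete recourse excludes the value $+\infty$, and the value $-\infty$ would make (1) unbounded. The form of (2) plays no further role. In particular, the second stage variables and the random data may each be discrete or continuous.

## 3. The Method and its Convergence

Let $P$ be the polyhedron defined by $Ax=b$, $x\ge0$ and those constraints of $\overline X$ that are imposed from the start. We are given two finite sets of inequalities, the *feasibility cuts* $D_kx\ge d_k$ and the *optimality cuts* $\theta\ge e_k-E_kx$. They need not be listed in advance.

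Following Laporte and Louveaux, we call the set of feasibility cuts *valid* if a point of $P$ satisfies all of them exactly when it lies in $\overline X$. We call the set of optimality cuts *valid* if, for $x\in F$, they jointly imply $\theta\ge Q(x)$. We also say that the optimality cuts *underestimate* $Q$ if $(x,Q(x))$ satisfies them for every $x\in F$. This last requirement is tacit in the original paper, whose cuts meet it. Section 6 shows that it cannot simply be omitted.

Let $\theta_0$ be a lower bound for $Q$ on $F$, possibly $-\infty$. The *current problem* at a node is

$$\min\ \{cx+\theta\mid x\in P,\ \theta\ge\theta_0,\ \text{the cuts added so far, the branching inequalities of the node}\}. \tag{4}$$

As long as no cut involves $\theta$, solving (4) means minimizing $cx$ and setting $\theta=\theta_0$. The method runs as follows.

**Step 0:** Put $\bar z:=\infty$ and $\nu:=0$. Start a list with one node, which has no branching inequalities.

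**Step 1:** If the list is empty, stop. Otherwise remove any node from it.

**Step 2:** Increase $\nu$ by one and solve (4) at this node. If it is infeasible, go to Step 1. Otherwise denote an optimal solution by $(x^\nu,\theta^\nu)$.

**Step 3:** If $x^\nu$ violates a feasibility cut, add such a cut and go to Step 2. Otherwise, if $cx^\nu+\theta^\nu>\bar z$, fathom the node and go to Step 1.

**Step 4:** If $0<x^\nu_i<1$ for some $i\in I$, choose such an $i$. Put two copies of the node on the list, one with the additional inequality $x_i\le0$ and one with $x_i\ge1$, and go to Step 1.

**Step 5:** Now $x^\nu\in F$. If $cx^\nu+Q(x^\nu)<\bar z$, make $x^\nu$ the incumbent and lower $\bar z$ to this value.

**Step 6:** If $\theta^\nu\ge Q(x^\nu)$, fathom the node and go to Step 1. Otherwise add an optimality cut violated by $(x^\nu,\theta^\nu)$, which exists by validity, and go to Step 2.

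An *iteration* begins at Step 2 and ends at the next return to Step 1 or 2. Here, as in the original method, Step 2 presupposes the following condition, which is automatic when $P$ is bounded.

**Assumption 2.** Each feasible current problem has an optimal solution.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that both sets of cuts are finite and valid. Then the method stops after finitely many iterations, and at the end*

$$\bar z\le cx+\theta \tag{5}$$

*for every $x\in F$ and every real $\theta\ge\theta_0$ such that $(x,\theta)$ satisfies all optimality cuts. If these cuts also underestimate $Q$, then the final incumbent is optimal for (1), or else $F$ is empty and $\bar z=\infty$.*

**Proof.** Let $H$ be the finite set consisting of all cuts and all inequalities $x_i\le0$, $x_i\ge1$ with $i\in I$. An iteration that cuts has one child, the next iteration at its node. An iteration that branches has as children the first iterations at the two new nodes. A child inherits the constraints of its parent and gains a member of $H$, which is new because the parent's solution violates it. The iterations therefore form a tree of depth at most $|H|$ with at most two children per vertex. This tree is finite, so the method stops.

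Take $(x,\theta)$ as in the statement. It is feasible at the first iteration. Let $\nu$ be the *last* iteration at which it is feasible. This iteration neither cuts nor branches: the point satisfies every cut and one side of every branching, so it would be feasible at a child. Hence the node is fathomed in Step 3 or Step 6, and

$$\bar z\le cx^\nu+\theta^\nu\le cx+\theta .$$

The first inequality comes from the test in Step 3, or from $\bar z\le cx^\nu+Q(x^\nu)$ and the test in Step 6. The second is the optimality of $(x^\nu,\theta^\nu)$. Since $\bar z$ never increases, (5) follows. For underestimating cuts we may take $\theta=Q(x)$ for any $x\in F$. This gives the last assertion, because a finite $\bar z$ is the cost of the incumbent, which lies in $F$. ■

It remains to supply optimality cuts when all first stage variables are binary. For $v\in\{0,1\}^n$, define the affine function

$$\Delta_v(x)=\sum_{i:\,v_i=0}x_i+\sum_{i:\,v_i=1}(1-x_i).$$

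At a binary point $x$, it counts the coordinates in which $x$ differs from $v$. Its use to isolate a vertex of the cube goes back at least to Balas and Jeroslow (1972).

**Proposition 2.** *Let $F\subseteq\{0,1\}^n$, let Assumption 1 hold, and let $L$ be a finite lower bound for $Q$ on $F$. Then the cuts*

$$\theta\ge Q(v)-\bigl(Q(v)-L\bigr)\Delta_v(x)\qquad(v\in F) \tag{6}$$

*form a finite valid set and underestimate $Q$. Given also Assumption 2 and a finite valid set of feasibility cuts, the method with these cuts solves (1), or finds it infeasible, in finitely many iterations.*

**Proof.** At $x=v$, the right-hand side of (6) equals $Q(x)$. At any other $x\in F$ we have $\Delta_v(x)\ge1$, so the right-hand side is at most $L\le Q(x)$. Thus the cuts are valid and underestimate $Q$. There are at most $2^n$ of them, and Proposition 1 applies. ■

In Step 6 one may always use the cut with $v=x^\nu$. For $S=\{i\mid v_i=1\}$, the identity $\sum_{i\in S}x_i-\sum_{i\notin S}x_i=|S|-\Delta_v(x)$ shows that (6) is exactly cut (10) of Laporte and Louveaux. The distance form is common; see, e.g., Riley, Daoutidis and Zhang (2025). This completes the proof of the theorem.

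## 4. Implementation

The proof allows any choice of nodes, branching variables, violated cuts and optimal solutions of (4). It also covers two variants.

First, a cut need only be retained in the descendants of the iteration that generated it. The count compares a child with its parent, so the cut may be discarded elsewhere.

Second, whenever the method cuts or branches, it may add finitely many further linear inequalities satisfied by all points $(x,Q(x))$ with $x\in F$. Continuous L-shaped cuts are an example. These inequalities need not come from a finite family. Each child still gains a member of $H$, and for underestimating cuts the second paragraph of the proof still applies to $(x,Q(x))$. Under Assumptions 1 and 2, the method thus remains finite and exact.

The price of the single count is a crude bound on the number of iterations. If all cuts are retained globally and there are $K$ of them, the usual separate count gives the better bound $K+2^{|I|+1}-1$. Indeed, there are at most $2^{|I|+1}-1$ nodes, and each iteration other than the last at its node adds a new cut.

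## 5. Improved Optimality Cuts

The stronger cuts in Propositions 6 and 7 of Laporte and Louveaux differ from (6) only in their slope, and can be checked together. In the setting of Proposition 2, let $\lambda_v(s)$ be a finite lower bound for $Q$ on $\{x\in F\mid\Delta_v(x)=s\}$, for $s=1,\dots,n$.

**Proposition 3.** *Proposition 2 remains true with (6) replaced by $\theta\ge Q(v)-a_v\Delta_v(x)$, provided that for each $v\in F$,*

$$s\,a_v\ge Q(v)-\max\{L,\lambda_v(s)\}\qquad(s=1,\dots,n). \tag{7}$$

**Proof.** The right-hand side of the cut equals $Q(v)$ at $v$. At a point $x\in F$ with $\Delta_v(x)=s\ge1$, it is at most $\max\{L,\lambda_v(s)\}\le Q(x)$. ■

Their first slope is $a_v=\max\{Q(v)-\lambda_v(1),\,(Q(v)-L)/2\}$. Its first term gives (7) for $s=1$, and its second term gives (7) for $s\ge2$. Their second slope is $a_v=Q(v)-\lambda_v(1)>0$, under the hypothesis that $Q(v)-\lambda_v(s)\le s\,a_v$ whenever $s\,a_v\le Q(v)-L$. This gives (7) through $\lambda_v(s)$ for those $s$, and through $L$ for all others.

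## 6. Example

Let $F=\{0,1\}$, $P=[0,1]$, $c=1$ and

$$Q(x)=E_\xi\min\{2y_1\mid y_1-y_2=\xi-x,\ y\ge0\},$$

where $\xi$ equals 1 or 3 with equal probability. The recourse is complete, $Q(0)=4$ and $Q(1)=2$. The optimum is $x=1$, with cost 3. With $\theta_0=L=0$ and the cuts (6), one run is as follows.

| $\nu$ | Parent | $(x^\nu,\theta^\nu)$ | Action | $\bar z$ afterwards |
|---|---|---|---|---|
| 1 | none | $(0,0)$ | add $\theta\ge4-4x$ | 4 |
| 2 | 1 | $(1,0)$ | add $\theta\ge2x$ | 3 |
| 3 | 2 | $(2/3,4/3)$ | branch | 3 |
| 4 | 3 | $(0,4)$ | fathom in Step 3 | 3 |
| 5 | 3 | $(1,2)$ | fathom in Step 6 | 3 |

The points $(0,Q(0))$ and $(1,Q(1))$ are last feasible at iterations 4 and 5, which certify $\bar z\le4$ and $\bar z\le3$, respectively.

Now replace (6) by the single cut $\theta\ge4$. It forms a valid set, since it implies $\theta\ge Q(x)$ on $F$, but it does not underestimate $Q$. The second iteration gives $(0,4)$ and fathoms the only node. The method then stops with $x=0$, which is not optimal. Validity alone therefore yields termination and (5), but not exactness.
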